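# The Input Space Volume of Covering Ellipsoids: A Sharp Approximation Threshold for Homogeneous Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel minimum volume covering ellipsoid (MVCE) minimises volume in feature space, whereas a novelty detector should accept a small volume of input space. We determine the cost of this substitution for the homogeneous polynomial kernel of any fixed degree $m\ge2$ on $\mathbb R^k$, with ellipsoids centred at the origin and covering all training points. Let $D$ be the feature space dimension. A classical argument shows that the region accepted by the MVCE has volume radius at most $D^{1/2m}$ times that of the best such ellipsoid. We construct training sets on which this factor is attained asymptotically as $k\to\infty$. We also prove that, unless P = NP, no polynomial-time algorithm achieves $(1-\varepsilon)D^{1/2m}$ for any fixed $\varepsilon>0$, even if it may return an arbitrary form of degree $2m$. In this setting the MVCE is therefore an optimal approximation algorithm, down to the leading constant.

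## 1 Introduction

Dolia, De Bie, Harris, Shawe-Taylor and Titterington [4] proposed to detect novelties by fitting a minimum volume covering ellipsoid (MVCE) in a kernel-defined feature space. Their statistical analysis sets two goals: the accepted region should contain most of the distribution, and its volume in input space should be small. They prove a bound for the first goal. This paper concerns the second, which their algorithm pursues indirectly, through a determinant in feature space.

Determinants have been used in the same way to enclose point clouds by polynomial sublevel sets [1, 10]. In particular, Ahmadi, Hall, Makadia and Sindhwani [1] motivate their objective by the hope that a small ellipsoid has a small preimage, and support it experimentally. Lasserre [9] minimises the input space volume directly over all forms of a given degree. He proves that the problem is convex and observes that its objective is difficult to evaluate. The closest worst-case guarantee comes from John's theorem [5], which Barvinok [3] applied in tensor powers to approximate norms by polynomials. For the kernel $(x'z)^m$ on $\mathbb R^k$, with feature dimension $D$, the same argument bounds the loss in volume radius (the $k$th root of volume) by

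$$D^{1/2m}\sim (m!)^{-1/2m}\sqrt k .$$

We know of no earlier lower bound on the volume ratio achievable efficiently in these problems.

One might expect this guarantee to be loose. It uses only an inclusion of ellipsoids, and for $m=1$ it gives $\sqrt k$ where the truth is $1$. However, our main result (Theorem 1) shows that for every fixed $m\ge2$ no polynomial-time method returning a covering form of degree $2m$ improves it by a constant factor, unless P = NP. This applies to the hard-margin regularised MVCE of [4] with any efficient choice of regularisation, and to Lasserre's problem for finite point sets.

We also show, with no complexity assumption, that the bound is tight for the MVCE itself, up to a factor polynomial in $k$ in the volume (Theorem 2).

## 2 The Minimum Volume Ellipsoid in Input Space

Fix $m\ge2$. Let $\phi(x)$ list the $D=\binom{k+m-1}{m}\le k^m$ monomials of degree $m$ in $x\in\mathbb R^k$. This is the feature map of $(x'z)^m$ up to a scaling of coordinates, which affects nothing below. We consider training sets $X=\{x_i\}_{i=1}^\ell$ for which $\phi(X)$ spans $\mathbb R^D$.

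A form $q$ of degree $2m$ *covers* $X$ if $q\le1$ on $X$. Put $V(q)=\operatorname{vol}\{x:q(x)\le1\}$. If $V(q)$ is finite then $q\ge0$, since otherwise $q$ is negative on an open cone. Feature space ellipsoids centred at the origin, possibly degenerate, correspond to the sums of squares $q=\phi'Q\phi$ with $Q\succeq0$. Let $V^*$ be the infimum of $V$ over covering sums of squares. We measure the quality of a covering form by

$$R(q)=\big(V(q)/V^*\big)^{1/k}.$$

For a probability vector $\alpha$ with $M=\sum_i\alpha_i\phi(x_i)\phi(x_i)'$ invertible, define

$$\mu=\max_i\phi(x_i)'M^{-1}\phi(x_i),\qquad q_\alpha=\phi'M^{-1}\phi/\mu .$$

The MVCE is $q_\alpha$ for $\alpha$ maximising $\log\det M$. The optimal $M$ is unique, and it has $\mu=D$ by the Kiefer–Wolfowitz theorem [8].

*The classical guarantee.* If $\phi'Q\phi$ covers $X$ and $Q\succeq0$, then $\operatorname{trace}(QM)\le1$, so $Q\preceq M^{-1}$. Thus $q_\alpha\le1$ implies $\phi'Q\phi\le\mu$, and homogeneity gives

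$$R(q_\alpha)\le\mu^{1/2m}. \tag{1}$$

For $0<\varepsilon\le1$, weights with $\mu\le(1+\varepsilon)D$ can be found by the following fixed-step version of Khachiyan's method [7]. Start from uniform weights, where $\log\det M$ is within $D\log\ell$ of its maximum. While $\mu>(1+\varepsilon)D$, move a fraction $a=\varepsilon/(6D)$ of the weight to the farthest point. Each step multiplies the determinant by $(1-a)^{D-1}(1+a(\mu-1))\ge e^{\varepsilon^2/12}$. Taking $\varepsilon=1/k$ gives the ratio $(1+o(1))D^{1/2m}$ in polynomial time.

## 3 Training sets with a hidden intersection

We place the data on or near three cones that meet along a set which is hard to locate. The accepted volume is concentrated near this intersection, and is governed by a single coefficient derived from $q$. There are almost $D$ candidates for that coefficient, and the data force their sum to be at most about one. A learner that cannot locate the intersection cannot tell which coefficient to favour. The concentration of volume at singularities is familiar from singular learning theory [12]; we prove the estimates we need directly.

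From now on $k$ is sufficiently large, constants in $O(\cdot)$ depend only on $m$, and $\mathrm{poly}$ stands for $k^{O(1)}$.

*Polynomial systems.* A *system* consists of integers $p\le n$ and $r$, polynomials $g=(g_1,\dots,g_r)$ of degree at most $m$ in $v\in\mathbb R^n$, and a polynomial $g_0(v,u)$ of degree at most two on $\mathbb R^n\times\mathbb R^r$. All coefficients are integers of size $O(1)$, and $g_1=\|v\|^2$. Put

$$k=n+r+4,\qquad E(v)=g_0(v,g(v)),\qquad Z=\{v:E(v)=0\}.$$

We require two conditions.

- **(A)** $k-p=O(\sqrt k)$.
- **(B)** $Z\subseteq\{-1,0,1\}^n$, and there is $L=\mathrm{poly}$ such that $E(v)\ge\min\{1,\operatorname{dist}(v,Z)^2\}/L$ for all $v$. The distance is infinite if $Z$ is empty.

Let $\Delta=4m^2$. We enlarge $L$ to a fixed integer power of $k$, at least $k^{2\Delta}$, that also bounds the directional derivatives of $E$ of order at most four on $[-2,2]^n$.

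The first $p$ coordinates of $v$ are called *selectors*. The letter $S$ always denotes an $m$-element set of selectors, and $v^S=\prod_{j\in S}v_j$. We say that $v$ *selects* $S$ if its nonzero selectors are exactly those in $S$. The number of sets $S$ is

$$N=\binom pm=\Big(1-O\big(\tfrac{k-p}{k}\big)\Big)D. \tag{2}$$

*The training set.* Split $x\in\mathbb R^k$ as $(x_0,x_v,x_u,x_\tau)$, with blocks of sizes $1,n,r,3$, and write $x^S=(x_v)^S$. For $\tau\in\mathbb R^3$ let $\bar\tau=\tau_1+\tau_2+\tau_3$. With $e_1,e_2,e_3$ the standard basis of $\mathbb R^3$, define

$$G=E-L^{-6},\qquad \Gamma_i(v)=\big(1,v,g(v),G(v)e_i\big),\qquad \sigma=2^{-mk^2}.$$

The three graphs $\Gamma_i$ meet exactly where $G=0$.

Let $\mathcal G_j=\{v\in\mathbb Z^j:\|v\|_1\le\Delta\}$. Let $\Omega$ be a multiset in $\{-1,1\}^p$ on which any $2m$ coordinates are independent and unbiased. Such a multiset can be constructed in polynomial time [2]. The training set $X$ has four types of points:

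- **(a)** $\Gamma_1(\omega,0)$ for $\omega\in\Omega$.
- **(b)** $(kL)^{-1}\Gamma_i(Lv)$ and $(L/k)\,\Gamma_i(v/L)$ for $v\in\mathcal G_n$ and $i=1,2,3$.
- **(c)** $(L/k)\,\Gamma_1(v^{[j]})$ for $j\le p$ and $v\in\mathcal G_n$ with at most $m-1$ nonzero selectors other than $v_j$. Here $v^{[j]}$ is $v$ with its $j$th coordinate divided by $L^m$.
- **(d)** $\sigma^{1/m}x$ for $x\in\mathcal G_k$.

This set is rational and can be written down in polynomial time without knowing $Z$. The points of type (d) ensure that $\phi(X)$ spans $\mathbb R^D$. From the definitions,

$$(x^S)^2=1\ \text{ on type (a)},\qquad \sum_S(x^S)^2\le(\Delta/k)^{2m}\le1/k\ \text{ on the other types}. \tag{3}$$

For a form $q$ of degree $2m$, let $P_i=q\circ\Gamma_i$, a polynomial of degree at most $\Delta$. Let $w_S(q)$, or simply $w_S$, be the coefficient of $(v^S)^2$ in $P_1$.

**Lemma 1.** *Let $q\ge0$ cover $X$. Then:*

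1. *The coefficients of $q$ are $O(\sigma^{-2})$, and those of each $P_i$ are $O(k^{2m})$.*
2. *If $v\in\{-1,0,1\}^n$ selects $S$, then $|P_1(v)-w_S|\le k^{-3m}$.*
3. *$\big|\sum_Sw_S-\mathbb E_{\omega\in\Omega}P_1(\omega,0)\big|\le k^{-3m}$. In particular, $\sum_Sw_S\le1+k^{-3m}$.*

*Proof.* A polynomial of degree at most $\Delta$ in $j$ variables is determined by its values on $\mathcal G_j$. A monomial $v^\beta$ of degree at most $\Delta$ involves at most $\Delta$ variables. Setting the others to zero, we see that its coefficient is at most a constant times the largest absolute value of the polynomial at grid points supported on those variables.

Type (d) gives $0\le q\le\sigma^{-2}$ on $\mathcal G_k$. Type (b) gives $0\le P_i(Lv)\le(kL)^{2m}$ and $0\le P_i(v/L)\le(k/L)^{2m}$ on $\mathcal G_n$. Hence the coefficient of $v^\beta$ in $P_i$ is $O(k^{2m}L^{-||\beta|-2m|})$. This proves part 1.

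Now suppose that $v^\beta$ has degree $2m$, involves at most $m$ selectors, and is not of the form $(v^S)^2$. Then there is $j\le p$ with $\beta_j\le1$ such that $v^\beta$ involves at most $m-1$ other selectors. Apply the interpolation bound to $P_1(v^{[j]})$, using type (c). It shows that the coefficient of $v^\beta$ in $P_1$ is $O(k^{2m}L^{m\beta_j-2m})=O(k^{2m}/L)$.

So $P_1-\sum_Sw_S(v^S)^2$ consists of two groups of terms. The absolute values of the coefficients in the first group sum to $O(k^{\Delta+2m}/L)\le k^{-3m}$. The monomials in the second group have degree $2m$ and involve more than $m$ selectors. They vanish at the points in part 2. Each contains a selector to the first power, so each has mean zero in part 3. ∎

## 4 Volume Analysis

In this section we assume that **$Z$ is nonempty and all its points select the same set $S$**. We first describe the region where $G$ is small.

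**Lemma 2.** *For $z\in Z$, a unit vector $\theta$ and $|s|\le2^{-k}$, there is a unique $\rho(s)\in(0,L^{-2}]$ with $G(z+\rho(s)\theta)=s$. Every $v$ with $|G(v)|\le2^{-k}$ arises in this way. The first four derivatives of $\rho$ are bounded by $\mathrm{poly}$. There is $J\ge k^{-O(k)}$ such that*

$$Js\le\operatorname{vol}\{v:|G(v)|\le s\}\le\mathrm{poly}\cdot Js\qquad(0<s\le2^{-k}). \tag{4}$$

*Proof.* Let $b(\rho)=E(z+\rho\theta)$. By (B), $b(0)=b'(0)=0$ and $b''(0)\ge2/L$. On $[0,L^{-2}]$ we therefore have $1/L\le b''\le L$ and $\rho/L\le b'\le L\rho$. Also $b(L^{-2})\ge L^{-5}$.

The condition $|G|\le2^{-k}$ places $E$ in $[L^{-6}/2,\,2L^{-6}]$. This gives existence and uniqueness of $\rho(s)$. By (B), every $v$ satisfying the condition is within $L^{-2}$ of $Z$.

From $b\le L\rho^2/2$ we get $\rho(s)\ge L^{-4}$, so $\rho'=1/b'$ lies in $[1,L^5]$. Differentiating this identity bounds the higher derivatives. It also follows that $(\rho(s)/\rho(0))^{n-1}\in[1/2,2]$. Polar coordinates around the points of $Z$ now give (4), with $J=\sum_{z\in Z}\int\rho(0)^{n-1}d\theta\ge k^{-O(k)}$. ∎

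The next lemma lets us pass from the three graphs to a neighbourhood of their intersection.

**Lemma 3.** *Let $f\ge0$ be four times continuously differentiable on $[-1,1]^j$, with $j\ge3$. Suppose that $f\le\Lambda$ on the coordinate axes and that all fourth-order partial derivatives are bounded by $\Lambda$. Then $f(y)\le f(0)+O(j^4\Lambda)\|y\|_\infty$.*

*Proof.* Let $T$ be the cubic Taylor polynomial of $f$ at the origin, and restrict to any three coordinates. There $|f-T|\le4\Lambda$. So $T\ge-4\Lambda$ on the three-dimensional cube, and $|T|\le5\Lambda$ on its axes.

The average of $T$ over the eight sign changes of $y$ retains only the constant term and the terms in $y_i^2$. It is therefore $O(\Lambda)$, by the bound on the axes. Each of the eight values is at least $-4\Lambda$, so each is $O(\Lambda)$.

Thus $T$ is $O(\Lambda)$ on every three-dimensional coordinate cube, and all its coefficients are $O(\Lambda)$. Taylor's theorem in $j$ variables gives the claim. ∎

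**Lemma 4.** *Every form $q\ge0$ covering $X$ satisfies*

$$V(q)\ge k^{-O(r)}J\sigma^{r+5/2}\,\lambda^{-k/2m},\qquad\text{where }\lambda=w_S+3k^{-3m}>0 .$$

*Proof.* Fix $z$ and $\theta$, and write $v(s)=z+\rho(s)\theta$. For $\tau\in\mathbb R^3$ and $(h_0,h)\in\mathbb R^{1+r}$ define

$$\Psi(\tau,h_0,h)=\big(1,v,g(v)+h,\tau\big),\qquad v=v(\bar\tau+h_0).$$

By Lemmas 1 and 2, the derivatives of $q\circ\Psi$ of order at most four are bounded by $\mathrm{poly}/\sigma^2$ on the box $\|\tau\|_\infty\le\sqrt\sigma$, $\|(h_0,h)\|_\infty\le\sigma$. Rescale this box to $[-1,1]^{r+4}$ and call the resulting function $f$. All its fourth-order derivatives are bounded by $\mathrm{poly}$. So are its second derivatives along the last $r+1$ axes.

On the $\tau_i$ axis we have $\Psi=\Gamma_i(v(\tau_i))$, so $f=P_i(v(\tau_i))\le\mathrm{poly}$. On the other axes, $f(y)\le f(y)+f(-y)\le2f(0)+\mathrm{poly}$. Finally, $P_1$ has Lipschitz constant $O(k^{\Delta+2m})$ on $[-2,2]^n$, and $\|v(0)-z\|\le L^{-2}$. Lemma 1 then gives

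$$0\le f(0)=P_1(v(0))\le w_S+2k^{-3m}.$$

By Lemma 3, $f\le\lambda$ on $\|y\|_\infty\le\kappa$, for some $\kappa=1/\mathrm{poly}$ independent of $z$ and $\theta$. Consequently $q(1,v,u,\tau)\le\lambda$ whenever

$$|G(v)|,\ |\tau_2|,\ |\tau_3|\le\kappa\sqrt\sigma/4,\qquad |\bar\tau-G(v)|\le\kappa\sigma,\qquad\|u-g(v)\|_\infty\le\kappa\sigma .$$

By (4), this set of triples $(v,u,\tau)$ has volume at least $k^{-O(r)}J\sigma^{r+5/2}$. The points $x=c(1,v,u,\tau)$ with $0<c\le\lambda^{-1/2m}$ satisfy $q(x)\le1$. Integrating the Jacobian $c^{k-1}$ completes the proof. ∎

An ellipsoid chosen with knowledge of $S$ matches this estimate with $\lambda$ replaced by one.

**Lemma 5.** $V^*\le k^{O(r)}J\sigma^{r+5/2}$.

*Proof.* The polynomials

$$u_l-g_l(v)\quad(1\le l\le r),\qquad \bar\tau-g_0(v,u)+L^{-6},\qquad \tau_i\tau_j\quad(i<j) \tag{5}$$

have degree at most $m$ and vanish on all three graphs. Homogenise each to degree $m$ using $x_0$. Let $\Theta$ be the sum of their squares plus

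$$\|x\|^{2(m-2)}\big(x_0(x_u)_1-\|x_v\|^2\big)^2. \tag{6}$$

Then $\Theta$ vanishes on types (a)–(c) and is at most $\mathrm{poly}\cdot\sigma^2$ on type (d). Choose $\Lambda=\mathrm{poly}$ such that $\|x\|^{2m}+\Theta/\sigma^2\le\Lambda/k$ on $X$. By (3), the sum of squares

$$q^*=\frac{k}{k+1}\Big((x^S)^2+\frac{\|x\|^{2m}+\Theta/\sigma^2}{\Lambda}\Big)$$

covers $X$. We bound the volume of $\{q^*\le1\}$. By symmetry we may take $c=x_0>0$. On this set,

$$(x^S)^2\le1+1/k,\qquad\|x\|\le\mathrm{poly},\qquad\Theta\le\mathrm{poly}\cdot\sigma^2 .$$

The term (6) then gives

$$\|x_v\|^m\le\|x\|^{m-2}\|x_v\|^2\le\mathrm{poly}\cdot(c+\sigma). \tag{7}$$

*Small $c$.* By (7) and (A), the part with $c\le\sigma^{1/4m}$ has volume at most $k^{O(k)}\sigma^{n/4m^2}\le k^{O(k)}\sigma^{r+3}$.

*The fibres for larger $c$.* For $c>\sigma^{1/4m}$, write $x=c(1,v,u,\tau)$. By (7), $v$ lies in a cube of volume $k^{O(k)}c^{n/m-n}$. Each polynomial in (5) has absolute value at most $\mathrm{poly}\cdot\sigma c^{-m}\le1$. Since $g_0$ is quadratic and $\|(1,v,u)\|\le\mathrm{poly}/c$, replacing $u$ by $g(v)$ changes $g_0$ by at most $\mathrm{poly}\cdot\sigma c^{-m-1}$. As $c\le\mathrm{poly}$, we obtain

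$$\|u-g(v)\|_\infty,\quad|\bar\tau-G(v)|,\quad|\tau_i\tau_j|\ (i<j)\ \ \le\ \eta,\qquad\text{where }\eta=\mathrm{poly}\cdot\sigma c^{-2m}\le1/4 .$$

Fix $c$ and $v$, and split according to which coordinate $\tau_i$ has the largest absolute value. Given the other two coordinates, $\tau_i$ lies in an interval of length $2\eta$. Those two are at most $\sqrt\eta$ in absolute value. If $G^2>\eta$, then $|G|>2\eta$ and $|\tau_i|\ge|G|/6$, so they are at most $6\eta/|G|$. The admissible pairs $(u,\tau)$ therefore have volume

$$O\big(2^r\eta^{r+2}\min\{1,\eta/G(v)^2\}\big). \tag{8}$$

*Away from the intersection.* By (8), the part with $|G(v)|>2^{-k}$ has volume at most

$$k^{O(k)}\sigma^{r+3}\int_0^{\mathrm{poly}}c^{\,k-1-n+n/m-2m(r+3)}\,dc\le k^{O(k)}\sigma^{r+3},$$

because the exponent is positive by (A).

*Near the intersection.* If $|G(v)|\le2^{-k}$, then $v$ is within $L^{-2}$ of $Z$, so $|v^S|\ge(1-L^{-2})^m$. Since $x^S=c^mv^S$, this forces $c\le1+1/k$. By (4),

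$$\int_{|G|\le2^{-k}}\min\{1,\eta/G^2\}\,dv=\int_0^1\operatorname{vol}\Big\{|G|\le\min\big(2^{-k},\sqrt{\eta/a}\,\big)\Big\}\,da\le\mathrm{poly}\cdot J\sqrt\eta .$$

This part therefore has volume at most

$$k^{O(r)}J\sigma^{r+5/2}\int_0^{1+1/k}c^{\,k-1-2m(r+5/2)}\,dc\le k^{O(r)}J\sigma^{r+5/2}.$$

The other two parts are absorbed in this bound, since $k^{O(k)}\sqrt\sigma\le J$. ∎

Dividing Lemma 4 by Lemma 5 shows that every nonnegative covering form satisfies

$$V(q)/V^*\ \ge\ k^{-O(r)}\big(w_S(q)+3k^{-3m}\big)^{-k/2m}. \tag{9}$$

## 5 Computational Complexity Analysis

By (9) and Lemma 1, an algorithm with ratio appreciably below $D^{1/2m}$ must give the selected set a larger coefficient than average. We use this to prune a search tree, in the manner of Selman's argument for P-selective sets [11].

*A system for exact cover.* Given a $0/1$ matrix $W$, it is NP-complete to decide whether $Wy=\mathbf 1$ has a $0/1$ solution [6]. By repeating rows and adding zero columns, we may assume that $W$ is $t\times t$ with $t$ large.

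Take $p=t^2$, and suppose that a binary string $\pi_S$ of length $d\le t$ is given for each of the $N$ sets $S$. The variables are $v=(U,A,B,y)$, where $U\in\mathbb R^{t\times t}$ holds the selectors, $A,B\in\mathbb R^{t\times m}$ and $y\in\mathbb R^t$. Matrix norms and inner products are those of Frobenius. Let $\psi_1,\psi_2,\dots$ be the following $O(t)$ polynomials:

- $\xi^2-\xi$, for each entry $\xi$ of $A$, $B$ and $y$;
- each column sum of $A$ and of $B$, minus one;
- $\|U\|^2-m$;
- the entries of $Wy-\mathbf 1$;
- $y_i-\sum_S\pi_{S,i}\,U^S$, for $i\le d$.

Set

$$E=\|U-AB'\|^2+\sum_l\psi_l^2=\|U\|^2-2\langle A,UB\rangle+\langle A'A,B'B\rangle+\sum_l\psi_l^2 .$$

Let $g$ list $\|v\|^2$, the $\psi_l$, and the entries of $UB$, $A'A$ and $B'B$. The second expression exhibits $E$ as a quadratic polynomial $g_0$ in $v$ and $g(v)$. We have $r=O(t)$ and $n=t^2+O(t)$, so (A) holds. The factorisation $U=AB'$ is what allows $O(t)$ polynomials to control $t^2$ selectors.

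At a zero of $E$, the matrix $U$ is a sum of $m$ matrix units and has squared norm $m$. It is therefore the indicator of some set $S$, and $y$ is an exact cover beginning with $\pi_S$. Conversely, every such pair $(S,y)$ comes from a point of $Z$.

To verify (B), suppose that $E(v)=\varepsilon^2\le1$. Every entry of $A,B,y$ is within $2\varepsilon$ of $\{0,1\}$. Round these entries to get $\hat A,\hat B,\hat y$, and put $\hat U=\hat A\hat B'$. The resulting integer point $\hat v$ satisfies $\|v-\hat v\|_\infty=O(\varepsilon)$, so $E(\hat v)\le\mathrm{poly}\cdot\varepsilon$. Since $E(\hat v)$ is a nonnegative integer, it vanishes once $\varepsilon$ is below a fixed inverse power of $k$. In that case $\operatorname{dist}(v,Z)^2=O(k)E(v)$. Otherwise $E(v)\ge1/\mathrm{poly}$. This proves (B), with $L$ independent of $W$ and of the strings.

**Theorem 1.** *For every fixed $m\ge2$ there is a constant $C$ with the following property. Suppose that a deterministic polynomial-time algorithm, given any rational training set $X\subset\mathbb R^k$ with $\phi(X)$ spanning and $k$ sufficiently large, returns a rational covering form $q$ of degree $2m$ with*

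$$R(q)\le\Big(1-\frac{C\log k}{\sqrt k}\Big)D^{1/2m}.$$

*Then P = NP.*

The form $q$ need not be a sum of squares. Lasserre's optimum over all covering forms is at most $V^*$, so the same lower bound holds for his problem.

*Proof.* Call a binary string *viable* if it is a prefix of a $0/1$ solution of $Wy=\mathbf 1$. Given $N$ strings of equal length, index them by the sets $S$, build the system above and its training set, and run the algorithm. Its output has finite volume and is therefore nonnegative. Compute all the coefficients $w_S$ and choose $S$ with the smallest one. By Lemma 1, $w_S\le(1+k^{-3m})/N$.

Suppose that $\pi_S$ were the only viable string among the $N$. Then $Z$ would be nonempty and all its points would select $S$. By (9) and (2),

$$R(q)\ge k^{-O(r/k)}\big(1/N+4k^{-3m}\big)^{-1/2m}\ge\Big(1-O\Big(\frac{\log k}{\sqrt k}\Big)\Big)D^{1/2m}.$$

For large $C$ this contradicts the guarantee. Hence deleting $\pi_S$ leaves a viable string, if there was one.

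Now start with the list containing the empty string. In each of $t$ rounds, replace every string by its two one-bit extensions. Then apply the deletion step to $N$ strings at a time until fewer than $N$ remain. If a solution exists, the list always contains a viable string, so checking the final list decides the instance. There are at most $tN$ calls, each on a training set of polynomial bit size. ∎

## 6 Example: the worst case for the MVCE

A symmetric system gives an unconditional statement about the MVCE. Take $n=p=k-m-5$ and $r=m+1$. Let $g_{1+j}=v_j^2-1$ for $j\le m$, and $g_0=\sum_{j\le m}u_{1+j}^2+\sum_{j>m}v_j^2$. Then

$$E=\sum_{j\le m}(v_j^2-1)^2+\sum_{j>m}v_j^2\ \ge\ \operatorname{dist}(v,Z)^2,$$

and every point of $Z$ selects $S_0=\{1,\dots,m\}$. Build $X$ with $\Omega=\{-1,1\}^p$.

**Theorem 2.** *For every fixed $m\ge2$ and all sufficiently large $k$, there is a training set of at most $D(D+1)/2+1$ points in $\mathbb R^k$ whose MVCE satisfies*

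$$k^{-O(1)}D^{k/2m}\le V(q_\alpha)/V^*\le D^{k/2m}.$$

*In particular, its worst-case ratio $R$ is $(1-O(\log k/k))D^{1/2m}$.*

*Proof.* The upper bound is (1). Changing the sign of a coordinate of $x_v$ preserves $X$ and the objective $\log\det M$. By concavity, we may choose the optimal $\alpha$ invariant under these changes. It is then uniform on the points of type (a). Let $a$ be its total mass on them.

We first show that $a$ is close to one. The form $Dq_\alpha$ is the sum of the squares of any $L^2(\alpha)$-orthonormal basis of the forms of degree $m$. So if $f_1,\dots,f_N$ is an orthonormal basis for the span of the $x^S$, then $\sum_if_i^2\le D$ on $X$. The $x^S$ are orthonormal for the uniform measure on type (a). Averaging there shows that the squares of all coefficients of the $f_i$ sum to at most $D$. By Cauchy–Schwarz and (3), $\sum_if_i^2\le D/k$ on the other types. Integrating against $\alpha$ gives $N\le aD+D/k$. By (2), $a\ge1-O(1/k)$.

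Fix $z\in Z$. Choose a form $f$ of degree $m$ and unit $L^2(\alpha)$ norm with $f^2=Dq_\alpha$ at the point $\Gamma_1(z)$, namely the normalised representer of evaluation at that point. Then $\tilde q=f^2/D\le q_\alpha$ is a nonnegative covering form, and its mean on type (a) is at most $1/(aD)$. Lemma 1 gives

$$\sum_Sw_S(\tilde q)\le\frac1{aD}+k^{-3m},\qquad w_S(\tilde q)\ge-k^{-3m}\ \text{ for all }S,\qquad|w_{S_0}(q_\alpha)-w_{S_0}(\tilde q)|\le2k^{-3m}.$$

Therefore

$$w_{S_0}(q_\alpha)\le\frac1{aD}+(N+3)k^{-3m}\le\frac{1+O(1/k)}D .$$

The lower bound now follows from (9), since $r=O(1)$.

Finally, by Carathéodory's theorem the optimal $M$ can be represented using at most $D(D+1)/2+1$ points. Discarding the others leaves the MVCE unchanged and cannot increase $V^*$. ∎

## 7 Conclusions

For homogeneous polynomial kernels of fixed degree $m\ge2$, minimising volume in feature space can lose a factor $(1-o(1))D^{1/2m}$ in input space volume radius, and never more than $D^{1/2m}$, against origin-centred covering ellipsoids. Unless P = NP, no efficient method returning a covering form of degree $2m$ has a smaller leading constant.

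The training sets used here lie exponentially close to an algebraic variety, although their bit size is polynomial. The results do not settle the best ratio for well-conditioned data, for soft margins or variable centres, or for the Gaussian kernel.
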